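\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\smallqed}{\hfill {\tiny ($\diamond$)} \medskip}
\newcommand{\2}{\vspace{0.2cm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{{\cal H}}
\newcommand{\PP}{{\cal P}}
\newcommand{\QQ}{{\cal Q}}

\title{Locally Bounded Editing to Any Fixed Hereditary Class\\ is Approximable within $\eps n$ per Vertex in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A class of graphs is {\em hereditary} if it is closed under taking induced subgraphs. In $(a,d)$-Cluster Editing, a graph must be turned into a disjoint union of cliques, and every vertex has its own bounds on the numbers of added and deleted edges incident to it. Gutin and Yeo (2022) completed the complexity dichotomy for this problem, in which almost all cases are NP-complete. We allow arbitrary bounds and an arbitrary hereditary target class $\HH$. For every fixed $\HH$ and $\eps>0$, we show that a deterministic $O(n^2)$-time algorithm either edits a given $n$-vertex graph into $\HH$, exceeding the bounds of {\em every} vertex by at most $\eps n$, or correctly reports that the bounds cannot be met. Results of this generality were known for the total number of edge editions. We obtain ours by (i) proving that every graph in $\HH$ is within $\eps n$ editions per vertex of a graph described by a template of bounded size which describes only graphs in $\HH$, and (ii) designing an approximation algorithm for a fixed template. Part (i) uses compactness, so the constant in the running time is not explicit. Unless P$\,=\,$NP, the error cannot be lowered to $n^{1-\delta}$ if $\HH$ is defined by one forbidden induced subgraph with at least three vertices, or if $\HH$ contains all bipartite graphs but not all graphs.
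\end{abstract}

\section{Introduction}

A {\em cluster graph} is a graph whose components are complete, and an {\em edge edition} is the addition or the deletion of one edge. Cluster Editing asks for few editions that turn a given graph into a cluster graph. A bound on the total number of editions does not protect individual vertices: a cheap solution may replace the whole neighbourhood of some of them. Komusiewicz and Uhlmann \cite{KU} bounded the number of editions at each vertex, and Abu-Khzam \cite{AK} gave each vertex $v$ separate bounds $a^*(v)\le a$ and $d^*(v)\le d$ on additions and deletions. The resulting problem, $(a,d)$-{\sc Cluster Editing}, is in {\sf P} if $d=0$ or $(a,d)\in\{(0,1),(1,1)\}$, and is {\sf NP}-complete otherwise. The last open case, $a=d=1$, was settled by Gutin and Yeo \cite{GY}. Thus local bounds can rarely be met exactly in polynomial time. We ask how closely they can be met, and whether the answer depends on the target being a cluster graph.

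Let $\HH$ be a {\em hereditary} class, that is, a class of graphs closed under isomorphism and under taking induced subgraphs. An instance of {\sc Locally Bounded $\HH$-Editing} consists of a graph $G$ on an $n$-element vertex set $V$, vertex-weights $a^*,d^*,e^*:\ V\rightarrow\{0,1,\dots,n\}$ and an integer $k\le n^2$. A graph $G'$ on $V$ {\em respects the bounds with slack $s$} if, in passing from $G$ to $G'$,
\begin{itemize}
\item every vertex $v$ is incident to at most $a^*(v)+s$ additions, at most $d^*(v)+s$ deletions and at most $e^*(v)+s$ editions, and
\item there are at most $k+sn$ editions in total.
\end{itemize}
Such a graph $G'$ is an {\em $s$-solution} if $G'\in\HH$, and a {\em solution} is a $0$-solution. Any bound can be switched off by giving it its largest value.

For the total number of editions alone, the picture is well understood. Alon, Shapira and Sudakov \cite{ASS} approximated it within $\eps n^2$ in time $O(n^2)$ for every class closed under taking subgraphs, and pointed out that the methods of \cite{AlonShapira} extend this to hereditary classes. They also proved that error $n^{2-\delta}$ is {\sf NP}-hard to achieve for subgraph-closed classes which contain all bipartite graphs but not all graphs. Alon and Stav \cite{AlonStavHard} proved hardness for several families of hereditary classes. Sampling algorithms with error $\eps n^2$ are studied in \cite{FN,HKLLS,CS}.

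These results say nothing about a single vertex, since an error of $\eps n^2$ pays for rewiring $\eps n$ vertices completely. For example, both $K_{1,n-1}$ and $K_{2,n-2}$ look edgeless at this precision. The first is a forest, while turning the second into a forest takes at least $(n-3)/2$ deletions at some vertex. For cluster graphs, the largest number of editions at a vertex has been approximated within constant factors \cite{PM,CGS}, down to $3+\eps$ \cite{CRS}, by methods specific to that class. We know of no earlier algorithm for local bounds that covers all hereditary classes.

We prove the following results.
\begin{itemize}
\item For every fixed hereditary class $\HH$ and every fixed $\eps>0$, there is a deterministic $O(n^2)$-time algorithm which finds an $\eps n$-solution or correctly reports that there is no solution (Theorem~\ref{thm:main}). A randomized version, which queries the adjacency matrix and describes its output implicitly, takes time $O(n\log n)$. Switching off the local bounds gives the algorithmic theorem of \cite{ASS}.
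\item For every fixed $\delta>0$, slack $n^{1-\delta}$ is {\sf NP}-hard to achieve for every hereditary class which contains all bipartite graphs but not all graphs, and for the class of $H$-free graphs whenever $H$ has at least three vertices (Theorem~\ref{thm:hard} and Corollary~\ref{cor:Hfree}). The same holds for threshold, split, interval and chordal graphs. Only the bounds $a^*$ and $d^*$ are used.
\end{itemize}
The algorithm is obtained in two stages.
\begin{description}
\item[Stage 1] A structure theorem replaces $\HH$ by finitely many templates, at a cost of $\eps n$ editions per vertex, with no vertex excepted.
\item[Stage 2] A search of bounded depth solves the problem approximately for one template.
\end{description}
Stage 1 gives no explicit bound on the size of the templates. Accordingly, the list of templates for $\HH$ and $\eps$ is built into the algorithm, and we do not claim that it can be computed from a description of $\HH$.

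Section~\ref{sec:scheme} states the results of Stage 1 and outlines the proof, which is given in Section~\ref{sec:templates}. Section~\ref{sec:alg} contains Stage 2 and the main theorem. The hardness results are in Section~\ref{sec:hard}, and Section~\ref{sec:disc} lists some open questions.

\vspace{2mm}

Our notation is as follows. Input graphs are finite and simple, $N(v)$ is the open neighbourhood of $v$, and $[m]=\{1,\dots,m\}$. A graph is {\em $H$-free} if it has no {\em induced} subgraph isomorphic to $H$. For graphs $G,G'$ on the same vertex set, $G\triangle G'$ is the graph of the pairs on which they differ, and $\Delta$ denotes maximum degree. For a graph $F$, we put $F(u,v)=1$ if $uv$ is an edge and $F(u,v)=0$ otherwise. Running times count operations on words of $O(\log n)$ bits.

\section{Scheme of the reduction to templates}\label{sec:scheme}

A {\em template} $T$ consists of a finite set $I$ of {\em nodes}, each declared {\em ordinary} or {\em single}, and a symmetric map $\tau:\ I\times I\rightarrow\{0,1,*\}$ with $\tau(i,i)\ne *$ for all $i$. A {\em $T$-labelling} of a graph $G$ is a map $\varphi:\ V(G)\rightarrow I$ which sends at most one vertex to each single node. It defines a graph $G^\varphi$ on $V(G)$: for distinct $u,v$,
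\[
G^\varphi(u,v)=\begin{cases} G(u,v) & \mbox{if } \tau(\varphi(u),\varphi(v))=*,\\ \tau(\varphi(u),\varphi(v)) & \mbox{otherwise.}\end{cases}
\]
A graph $F$ {\em fits} $T$ if $F=F^\varphi$ for some $T$-labelling $\varphi$. In particular, $G^\varphi$ always fits $T$. We call $T$ {\em safe} for $\HH$ if every graph that fits $T$ belongs to $\HH$.

Templates without single nodes are the coloured regularity graphs of \cite{AlonShapira,AlonStavFar}. Single nodes cannot be avoided here. In a safe template for forests, a vertex of linear degree in a large graph cannot have an ordinary label, since duplicating it would create a $4$-cycle.

\begin{theorem}\label{thm:structure}
For every hereditary class $\HH$ and every $\eps>0$ there is an integer $K=K(\HH,\eps)$ with the following property. Let $G$ be an $n$-vertex graph all of whose induced subgraphs with at most $K$ vertices belong to $\HH$. Then there are a safe template $T$ with at most $K$ nodes and a $T$-labelling $\varphi$ of $G$ such that $\Delta(G\triangle G^\varphi)\le\eps n$.
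\end{theorem}

The theorem applies to every $G\in\HH$. It also shows that a graph which cannot be edited into $\HH$ with $\eps n$ editions per vertex has an induced subgraph of bounded size outside $\HH$. The corresponding statement for $\eps n^2$ editions in total follows from the work of Alon and Shapira \cite{AlonShapira}.

The proof uses nodes of two kinds. Nodes of the first kind describe all but a small set of vertices, as in the proofs of induced removal lemmas. Nodes of the second kind describe how the remaining vertices see the majority. Those vertices may be too few to show up in any density, and their neighbourhoods may all be far apart. We place all vertices in a compact space on which neighbourhoods vary continuously in a weak sense, and take the nodes of the second kind from a finite cover of that space. An isolated point gives a single node. A limit point is approached by infinitely many vertices, and this allows its node to be ordinary.

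\begin{lemma}\label{lem:reduction}
If an instance of {\sc Locally Bounded $\HH$-Editing} has a solution, then it has an $\eps n$-solution $G^\varphi$, where $\varphi$ is a $T$-labelling for a safe template $T$ with at most $K(\HH,\eps)$ nodes.
\end{lemma}
\begin{proof}
Let $F$ be a solution and apply Theorem~\ref{thm:structure} to $F$, obtaining $T$ and $\varphi$. As $G^\varphi$ fits $T$, it belongs to $\HH$. On a pair where $G^\varphi$ differs from $G$ the value of $\tau$ is not $*$, so $G^\varphi$ agrees there with $F^\varphi$. Hence every edition from $G$ to $G^\varphi$ is also an edition from $G$ to $F$, or is an edge of $F\triangle F^\varphi$. The latter graph has maximum degree at most $\eps n$.
\end{proof}

\section{Quadratic-time algorithm for a fixed template}\label{sec:alg}

Guessing the proportions of labels in the parts of a weakly regular partition is the method of Frieze and Kannan \cite{FK}, and rounding a fractional solution of a dense problem goes back to \cite{AKK}. These tools control the cost of most vertices. To control all of them, we let the vertices whose bounds are violated refine the partition.

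A partition of $V$ is {\em $\beta$-smooth} if
\[
\sum_{v\in V}\Big|\sum_{u\in N(v)}y(u)\Big|\le\beta n^2
\]
for every $y:\ V\rightarrow[-1,1]$ whose sum on each part is zero.

\begin{lemma}\label{lem:smooth}
For fixed $\beta>0$, a $\beta$-smooth partition with $O(1)$ parts can be found deterministically in time $O(n^2)$. For fixed $\rho>0$, one can also be found with probability at least $1-\rho$ in time $O(n)$, by querying the adjacency matrix.
\end{lemma}
\begin{proof}
Let $M$ be the adjacency matrix. Fox, Lov\'asz and Zhao \cite[Theorem 1.3 and the remark after it]{FLZ} showed that, for fixed $\theta>0$, one can find deterministically in time $O(n^2)$ a partition with $O(1)$ parts with the following property: some matrix $M'$, constant on the product of any two parts, satisfies $|\sum_{u\in S,v\in S'}(M-M')_{uv}|\le\theta n^2$ for all $S,S'\subseteq V$. Take $\theta=\beta/4$. If $y$ is as in the definition, then $M'y=0$. Splitting vectors into positive and negative parts gives $\sigma^{\top}My=\sigma^{\top}(M-M')y\le 4\theta n^2$ for every $\sigma\in\{-1,1\}^V$, as required.

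For the second statement we use random neighbourhoods, as in \cite{Ishigami}. Choose $m=\lceil 1/(\rho\beta^4)\rceil$ independent uniform vertices $w_1,\dots,w_m$ and partition $V$ according to adjacency to them. Let $M_v$ be the column of $v$ and let $Z=\sum_v M_vM_v^{\top}-\frac nm\sum_i M_{w_i}M_{w_i}^{\top}$. Each entry of $Z$ has mean $0$ and variance at most $n^2/m$. So, with probability at least $1-\rho$, the Frobenius norm of $Z$ is at most $\beta^2n^2$. Every $y$ as in the definition is orthogonal to all the $M_{w_i}$, and then $\sum_v\langle M_v,y\rangle^2=y^{\top}Zy\le\beta^2n^3$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A {\em fractional labelling} $x$ assigns to each $u\in V$ a probability vector $x(u)=(x_i(u))_{i\in I}$. A map $V\rightarrow I$ is regarded as a fractional labelling with entries $0$ and $1$.

\begin{lemma}\label{lem:round}
Fix $I$ and $\beta>0$, and let $n$ be large. Let $x$ be a fractional labelling and let $O(n)$ functions $g:\ V\times I\rightarrow[0,1]$ be given. If each $\psi(u)$ is drawn independently from $x(u)$, then with probability $1-O(1/n)$ all these functions satisfy
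\[
\Big|\sum_u g(u,\psi(u))-\sum_u\sum_i g(u,i)x_i(u)\Big|\le\beta n .
\]
If all the given numbers have a common denominator polynomial in $n$, such a map $\psi$ can be found deterministically in time $O(n^2)$.
\end{lemma}
\begin{proof}
The difference $Y_g$ on the left is a sum of $n$ independent variables with mean $0$ and values in $[-1,1]$, so $\mathbb{E}\,Y_g^4\le 3n^2$. Thus $\mathbb{E}\sum_gY_g^4=O(n^3)$, whereas a violation makes the sum exceed $\beta^4n^4$. Markov's inequality gives the first statement. For the second, fix the values $\psi(u)$ one at a time without increasing the conditional expectation of $\sum_g Y_g^4$. The conditional expectation of $Y_g^4$ is a polynomial in the sum of the fixed terms and the sums of the second, third and fourth cumulants of the other terms. These four sums can be updated in constant time for each $g$ and $u$.
\end{proof}

\begin{lemma}\label{lem:alg}
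Fix a template $T$ and $\eps>0$. In time $O(n^2)$ one can deterministically find a $T$-labelling $\psi$ such that $G^\psi$ respects the bounds with slack $\eps n$, or correctly report that no $T$-labelling achieves slack $0$. For every fixed $\rho>0$, the same can be done in time $O(n\log n)$ with error probability at most $\rho$, by querying the adjacency matrix.
\end{lemma}
\begin{proof}
Let $q=|I|$. Choose $\gamma\le\eps/8$ with $1/\gamma$ a positive integer, and let $\beta=\gamma^2/(20q)$. Instances of bounded size are solved by exhaustive search, so we assume that $n$ is large, and in particular that $\beta n\ge1$. For a fractional labelling $x$, a vertex $v$ and a node $i$, let
\[
A_x(v,i)=\sum_{u\in V\setminus N(v)}\ \sum_{j:\,\tau(i,j)=1}x_j(u),\qquad
D_x(v,i)=\sum_{u\in N(v)}\ \sum_{j:\,\tau(i,j)=0}x_j(u),
\]
and let $C_x=A_x+D_x$. These numbers lie in $[0,n]$. For a $T$-labelling $\varphi$, the number of deletions at $v$ in $G^\varphi$ is $D_\varphi(v,\varphi(v))$. The number of additions is $A_\varphi(v,\varphi(v))$ or one less, because the sum includes $u=v$.

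A {\em table} on a partition $\QQ$ of $V$ is a fractional labelling which is constant on each part and whose entries are multiples of $\beta$. We start with a $\beta$-smooth partition from Lemma~\ref{lem:smooth}, at depth $0$. To process a partition $\QQ$, we carry out the following steps for every table $x$ on $\QQ$.

\begin{description}
\item[Step 1.] For all $v$ and $i$, compute $\tilde A(v,i),\tilde D(v,i)\in[0,n]$ within $\beta n$ of $A_x(v,i)$ and $D_x(v,i)$, and put $\tilde C=\tilde A+\tilde D$. Let $L(v)$ be the set of nodes $i$ with
\[
\tilde A(v,i)\le a^*(v)+\gamma n,\qquad \tilde D(v,i)\le d^*(v)+\gamma n,\qquad \tilde C(v,i)\le e^*(v)+2\gamma n ,
\]
and let $L^\circ(v)$ be the set of ordinary nodes in $L(v)$.
\item[Step 2.] {\em Accept} $x$ and stop the search if the following three conditions hold.
\begin{description}
\item[(i):] Some $T$-labelling $\lambda$ has $\lambda(v)\in L(v)$ for all $v$.
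\item[(ii):] $\sum_v\sum_{i\notin L^\circ(v)}x_i(v)\le\gamma n$.
\item[(iii):] $\sum_v\sum_i x_i(v)\tilde C(v,i)\le 2k+\gamma n^2$.
\end{description}
\item[Step 3.] If (i) holds, let $S=\emptyset$. Otherwise, let $S$ be a set of at most $q+1$ vertices which have no $T$-labelling from their lists. Let $\QQ'$ be the refinement of $\QQ$ in which two vertices stay together if they have the same list and the same neighbours in $S$. If the depth is less than $4q/\gamma^2$, process $\QQ'$ at the next depth.
\end{description}
If no table is accepted, we report that slack $0$ is impossible.

Condition (i) concerns only the vertices with $L^\circ(v)=\emptyset$, which need distinct single nodes. If there are more than $q$ of them, any $q+1$ can serve as $S$. Otherwise we try all their labellings, and in case of failure they form $S$. Thus Steps 2 and 3 take time $O(n)$, apart from the recursive call. The depth, the number of parts and the number of tables are bounded by constants. The deterministic algorithm computes the exact values in Step 1, in time $O(n^2)$. The randomized algorithm estimates the sums over $u$ from a new sample of $O(\log n)$ vertices. This takes time $O(n\log n)$, and by Hoeffding's inequality all estimates are accurate with probability $1-O(1/n)$. From now on, assume that the estimates are accurate and that the initial partition is smooth.

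\2

{\bf Claim A:} {\em An accepted table yields a $T$-labelling $\psi$ such that $G^\psi$ respects the bounds with slack $\eps n$.}

\2

{\bf Proof of Claim A:} Apply Lemma~\ref{lem:round} to the $2qn$ functions which define the sums $A_x(v,i)$ and $D_x(v,i)$, to the indicator of $i\notin L^\circ(u)$, and to $\tilde C(u,i)/(2n)$. Call the resulting map $\psi_0$. Put $\psi(v)=\psi_0(v)$ if $\psi_0(v)\in L^\circ(v)$, and $\psi(v)=\lambda(v)$ otherwise. Single nodes are used only through $\lambda$, so $\psi$ is a $T$-labelling, and $\psi(v)\in L(v)$ for every $v$.

By (ii), $\psi$ and $\psi_0$ differ on at most $2\gamma n$ vertices. Therefore $A_\psi\le\tilde A+2\beta n+2\gamma n\le\tilde A+3\gamma n$, and likewise $D_\psi\le\tilde D+3\gamma n$. By the definition of the lists, all local bounds hold with slack $8\gamma n$. By (iii), twice the number of editions is at most
\[
\sum_v\tilde C(v,\psi(v))+6\gamma n^2\le\sum_v\tilde C(v,\psi_0(v))+10\gamma n^2\le 2k+12\gamma n^2 ,
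\]
so the bound on the total holds as well.\smallqed{}

{\bf Claim B:} {\em If some $T$-labelling achieves slack $0$, then some table is accepted.}

\2

{\bf Proof of Claim B:} Let $\varphi$ be such a labelling and let $f$ be the corresponding fractional labelling. For a partition $\QQ$, let $f^{\QQ}$ be obtained by averaging $f$ over each part. The {\em energy} of $\QQ$ is $\sum_u\|f^{\QQ}(u)\|_2^2\in[0,n]$. Let $\QQ$ be a processed partition and choose a table $x$ on $\QQ$ whose entries are within $\beta$ of those of $f^{\QQ}$. We show that if $x$ is not accepted, then the energy of $\QQ'$ exceeds that of $\QQ$ by at least $\gamma^2n/(4q)$. This cannot happen at all of the depths $0,1,\dots,4q/\gamma^2$, so the claim will follow.

Put $y=f-f^{\QQ}$ and ${\rm err}(v)=\sum_j|\sum_{u\in N(v)}y_j(u)|$. As $\QQ$ refines a $\beta$-smooth partition,
\begin{equation}\label{eq:err}
\sum_v{\rm err}(v)\le q\beta n^2 .
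\end{equation}
The sum of $y_j$ over $V\setminus N(v)$ is the negative of its sum over $N(v)$. Hence $\tilde A(v,i)$ and $\tilde D(v,i)$ are within ${\rm err}(v)+2q\beta n$ of $A_f(v,i)$ and $D_f(v,i)$. Since $\varphi$ achieves slack $0$, we obtain
\begin{equation}\label{eq:list}
\varphi(v)\notin L(v)\quad\Longrightarrow\quad{\rm err}(v)\ge\gamma n-3q\beta n\ge\gamma n/2 .
\end{equation}
By (\ref{eq:err}), at most $\gamma n/10$ vertices have $\varphi(v)\notin L(v)$.

First we check that (iii) holds. The estimates above give $\sum_v\tilde C(v,\varphi(v))\le 2k+7q\beta n^2$. It remains to bound $\sum_{v,i}(x_i(v)-f_i(v))\tilde C(v,i)$. Replacing $\tilde C$ by $C_x$ changes this sum by at most $4\beta n^2$, and then replacing $x_i(v)$ by $f_i^{\QQ}(v)$ changes it by at most $q\beta n^2$. Up to sign, what remains is
\[
\sum_{v,i}y_i(v)C_x(v,i)=\sum_{u,j}x_j(u)\Big(\sum_{i:\,\tau(i,j)=0}\ \sum_{v\in N(u)}y_i(v)-\sum_{i:\,\tau(i,j)=1}\ \sum_{v\in N(u)}y_i(v)\Big),
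\]
whose absolute value is at most $\sum_u{\rm err}(u)\le q\beta n^2$. As $13q\beta\le\gamma$, condition (iii) follows.

So (i) or (ii) fails. In both cases we find $g:\ V\rightarrow[-1,1]^I$, constant on the parts of $\QQ'$, with
\begin{equation}\label{eq:gain}
\sum_u\langle g(u),y(u)\rangle\ge\gamma n/2 .
\end{equation}
If (i) fails, then $\varphi(w)\notin L(w)$ for some $w\in S$. By (\ref{eq:list}), we can take each $g_j$ to be the indicator of $N(w)$ with a suitable sign. If (ii) fails, let $g_i(u)=-1$ for $i\notin L^\circ(u)$ and $g_i(u)=0$ otherwise. On the pairs $(u,i)$ with $i\notin L^\circ(u)$, the sum of $f^{\QQ}$ is at least $\gamma n-q\beta n$ and the sum of $f$ is at most $\gamma n/10+q$. This gives (\ref{eq:gain}).

Since $g$ is constant on the parts of $\QQ'$, we may replace $y$ by $f^{\QQ'}-f^{\QQ}$ in (\ref{eq:gain}). The Cauchy--Schwarz inequality yields $\sum_u\|f^{\QQ'}(u)-f^{\QQ}(u)\|_2^2\ge\gamma^2n/(4q)$. By orthogonality, this sum is the increase in energy.\smallqed{}

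The two claims prove the lemma.
\end{proof}

We can now combine the two stages.

\begin{theorem}\label{thm:main}
For every hereditary class $\HH$ and every $\eps>0$ there is a deterministic $O(n^2)$-time algorithm which, given an instance of {\sc Locally Bounded $\HH$-Editing}, finds an $\eps n$-solution or correctly reports that there is no solution. There is also a randomized $O(n\log n)$-time algorithm for this task, correct with probability at least $2/3$, which queries the adjacency matrix and presents the $\eps n$-solution as $G^\psi$ by giving a template and a labelling $\psi$. The implied constants depend on $\HH$ and $\eps$.
\end{theorem}
\begin{proof}
Raise all vertex-weights by $\lfloor\eps n/2\rfloor$ and raise $k$ by $\lfloor\eps n^2/2\rfloor$, stopping at their largest values. Apply Lemma~\ref{lem:alg} with $\eps/2$ to each of the finitely many safe templates with at most $K(\HH,\eps/2)$ nodes; in the randomized case take $\rho$ small enough. Any labelling returned gives an $\eps n$-solution of the original instance. If that instance has a solution, then a labelling is returned, by Lemma~\ref{lem:reduction}.
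\end{proof}

The {\em local edit distance} from $G$ to $\HH$ is the least value of $\Delta(G\triangle G')$ over the graphs $G'\in\HH$ on $V$. Trying $O(1/\eps)$ evenly spaced constant values of $e^*$, with the other bounds switched off, gives the following.

\begin{corollary}
For every fixed hereditary class $\HH$ containing graphs of all orders and every fixed $\eps>0$, the local edit distance to $\HH$ can be approximated within additive error $\eps n$ in time $O(n^2)$. Consequently, for every fixed $c>0$, it can be approximated within a factor $1+\eps$ in time $O(n^2)$ on graphs for which it is at least $cn$.
\end{corollary}

\section{Construction of safe templates}\label{sec:templates}

We now prove Theorem~\ref{thm:structure}. Passing to a limit along refining partitions follows Lov\'asz and Szegedy \cite{LS1}, and limit arguments for hereditary classes appear in \cite{LS2,AT}. The choice of random representatives and the use of Ramsey's theorem in Claims C and D below are limit versions of steps in \cite{AlonShapira}. The device of replacing a limit point by nearby vertices, one at a time, is modelled on finitely satisfiable types in model theory. Individual vertices also matter in the weighted removal lemma of Gishboliner and Shapira \cite{GS}, but there the error is a single weighted total. What we need in addition is a limit object which retains every vertex, including those in sets of measure zero.

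\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We may assume that $\eps\le1$. Suppose that for every $K$ there is a counterexample $G_K$. It has more than $K$ vertices, since otherwise $G_K\in\HH$, and the template which copies $G_K$ with one single node per vertex is safe. We will construct one safe template which works for infinitely many of the $G_K$, and this will be a contradiction.

For a graph $G$ on $[n]$, define partitions $\PP_0,\PP_1,\dots$ as follows. The parts of $\PP_r$ are called {\em cells of level $r$}, and the least vertex of a cell is its {\em leader}. Let $\PP_0=\{[n]\}$. For $r\ge1$, distinct vertices $u,v$ lie in the same cell of level $r$ if and only if the following hold.
\begin{description}
\item[(P1):] They lie in the same cell of level $r-1$, neither is its leader, and they are adjacent to the same leaders of cells of level $r-1$.
\item[(P2):] $\lfloor r|N(u)\cap B|/n\rfloor=\lfloor r|N(v)\cap B|/n\rfloor$ for every union $B$ of cells of level $r-1$.
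\item[(P3):] $\lfloor ru/n\rfloor=\lfloor rv/n\rfloor$.
\end{description}
The number of cells of level $r$ is bounded in terms of $r$, and each has at most $n/r+1$ vertices. A leader forms a one-vertex cell at the next level, and its neighbourhood is a union of cells of that level.

Number the cells of each level in the order of their leaders. By a diagonal argument, pass to a subsequence of the $G_K$ along which the following data are eventually constant at every level: the number of cells, the inclusions between cells, which cells have one vertex, and which cells of the next level form each leader and its neighbourhood. We also require that the size of each cell, divided by $n$, converges. A statement holds {\em for late $G$} if it holds for all but finitely many graphs $G$ of this subsequence; $n$ always denotes the order of $G$.

The cells now form an infinite, finitely branching tree without leaves. Let $\Omega$ be the compact metrizable space of its branches. We identify a cell with the set of branches through it, and write $Y_r(\omega)$ for the cell of level $r$ containing $\omega\in\Omega$. Every clopen set $B\subseteq\Omega$ is a union of cells of one level, so it corresponds to a set $B^G\subseteq V(G)$ for late $G$. The formula $\mu(B)=\lim|B^G|/n$ defines a Borel probability measure on $\Omega$. All integrals below are taken with respect to $\mu$ and its powers. A cell of level $r\ge 1$ has measure at most $1/r$, so points have measure zero.

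Let $D$ be the set of branches which pass through a one-vertex cell. Each $x\in D$ is an isolated point, and corresponds to one vertex of every late $G$. The neighbourhood of this vertex corresponds to a clopen set $N_x$. Every cell contains the point of $D$ given by its leader, so $D$ is dense. Let $\Gamma$ be the graph on $D$ in which $x$ and $y$ are adjacent if $y\in N_x$. A finite induced subgraph of $\Gamma$ is an induced subgraph of $G_K$ for arbitrarily large $K$. Hence {\em every finite induced subgraph of $\Gamma$ belongs to $\HH$}.

\2

{\bf Claim A:} {\em There is a Borel function $h:\ \Omega^2\rightarrow[0,1]$ with the following properties, where $h_1=h$ and $h_0=1-h$.
\begin{description}
\item[(a):] If $x\in D$, then $h(x,\cdot)$ is almost everywhere the indicator of $N_x$.
\item[(b):] Let $X$ be a cell of level $r$ and $B$ a union of cells of level $r-1$. For late $G$, all $v\in X^G$ and $\omega\in X$ satisfy $\big|\,|N(v)\cap B^G|/n-\int_Bh(\omega,z)\,dz\,\big|\le3/r$.
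\item[(c):] For clopen $B,C$, the number of adjacent pairs in $B^G\times C^G$, divided by $n^2$, tends to $\int_{B\times C}h$. In particular, $h$ is symmetric almost everywhere.
\item[(d):] For all $\sigma\in\{0,1\}^b$ and $\Phi\in L^1(\Omega^b)$, the integral $\int\Phi(z)\prod_{\ell=1}^bh_{\sigma_\ell}(\omega,z_\ell)\,dz$ is a continuous function of $\omega\in\Omega$.
\end{description}}

{\bf Proof of Claim A:} Let $x_r(\omega)\in D$ be the leader of $Y_r(\omega)$. If $B$ is a union of cells of level $r-1$ and $r'\ge r$, then (P2) gives
\[
|\mu(N_{x_{r'}(\omega)}\cap B)-\mu(N_{x_r(\omega)}\cap B)|\le1/r .
\]
So, for each clopen $B$, the locally constant functions $\omega\mapsto\mu(N_{x_r(\omega)}\cap B)$ converge uniformly to a continuous function $\omega\mapsto\nu_\omega(B)$. For each $\omega$, the set function $\nu_\omega$ is finitely additive and satisfies $0\le\nu_\omega\le\mu$. It therefore extends to a Borel measure bounded by $\mu$. Define
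\[
h(\omega,z)=\limsup_{r\rightarrow\infty}\frac{\nu_\omega(Y_r(z))}{\mu(Y_r(z))},
\]
where $0/0=0$. This function is Borel. By the martingale convergence theorem, $h(\omega,\cdot)$ is a density of $\nu_\omega$ for {\em every} $\omega$.

If $x\in D$, then $x_r(x)=x$ for large $r$, which gives (a). For (b), compare $v$ with the leader of $X^G$, the leader with its limit, and this limit with $\nu_\omega(B)$. For late $G$, each comparison costs at most $1/r$. Averaging (b) over $v$ and $\omega$, summing over cells and letting $r\rightarrow\infty$ gives (c). If $\Phi$ is the indicator of a product of clopen sets $B_\ell$, then the integral in (d) is a product of terms $\nu_\omega(B_\ell)$ and $\mu(B_\ell)-\nu_\omega(B_\ell)$, so it is continuous. Linear combinations of such indicators are dense in $L^1(\Omega^b)$. An approximation of $\Phi$ in $L^1$ approximates the integral uniformly in $\omega$, and (d) follows.\smallqed{}

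{\bf Claim B:} {\em Let $F$ be a graph on $[b]$ and let $C_1,\dots,C_b$ be clopen sets such that
\[
\int_{C_1\times\dots\times C_b}\ \prod_{\ell<\ell'}h_{F(\ell,\ell')}(z_\ell,z_{\ell'})\,dz>0 .
\]
Then there are distinct points $x_\ell\in C_\ell\cap D$ such that $\Gamma(x_\ell,x_{\ell'})=F(\ell,\ell')$ for all $\ell<\ell'$.}

\2

{\bf Proof of Claim B:} We use induction on $b$, the case $b=0$ being empty. Integrating over $z_2,\dots,z_b$ leaves a function of $z_1$ which is continuous by Claim A(d) and positive somewhere on $C_1$. As $C_1$ is open and $D$ is dense, it is positive at some $x_1\in C_1\cap D$. For $\ell\ge2$, replace $C_\ell$ by $C_\ell\cap N_{x_1}$ if $F(1,\ell)=1$, and by $C_\ell\setminus(N_{x_1}\cup\{x_1\})$ otherwise. These sets are clopen and avoid $x_1$. By Claim A(a), they satisfy the hypothesis for $F-1$.\smallqed{}

Let $\eta=\eps^2/16$. Put $c(\omega,z)=h(\omega,z)$ if this value is $0$ or $1$, and $c(\omega,z)=*$ otherwise. For a Borel map $\pi:\ \Omega\rightarrow\{0,1,*\}$, let
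\[
{\rm cost}(\omega,\pi)=\int_{\pi=0}h_1(\omega,z)\,dz+\int_{\pi=1}h_0(\omega,z)\,dz .
\]
This is continuous in $\omega$ by Claim A(d), and ${\rm cost}(\omega,c(\omega,\cdot))=0$. So each $\omega$ lies in a cell on which ${\rm cost}(\cdot,c(\omega,\cdot))<\eta$; if $\omega\in D$, we choose a one-vertex cell. By compactness, finitely many of these cells cover $\Omega$. Call them $U_1,\dots,U_m$, and let $\omega_1,\dots,\omega_m$ be the distinct points for which they were chosen. Thus
\begin{equation}\label{eq:cover}
{\rm cost}(\omega,c(\omega_t,\cdot))<\eta\qquad\mbox{for all } t\in[m] \mbox{ and } \omega\in U_t .
\end{equation}

{\bf Claim C:} {\em There is a level $R\ge1/\eta$, whose cells of positive measure we denote by $X_1,\dots,X_p$, and there are points $z_j\in X_j$, such that the values $\tau(X_i,X_j)=c(z_i,z_j)$ for $i\ne j$ and $\tau(U_t,X_j)=c(\omega_t,z_j)$ satisfy $\tau(X_i,X_j)=\tau(X_j,X_i)$ and the following.
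\begin{description}
\item[(a):] The union over $i\ne j$ of the sets $\{(y,y')\in X_i\times X_j:\ c(y,y')\ne\tau(X_i,X_j)\}$ has measure less than $\eta$. For each $t$, so has the union over $j$ of the sets $\{y\in X_j:\ c(\omega_t,y)\ne\tau(U_t,X_j)\}$.
\item[(b):] As $r\rightarrow\infty$, the proportion of $Y_r(z_i)\times Y_r(z_j)$ on which $c=\tau(X_i,X_j)$ tends to $1$ for all $i\ne j$. So does the proportion of $Y_r(z_j)$ on which $c(\omega_t,\cdot)=\tau(U_t,X_j)$, for all $t$ and $j$. All the cells $Y_r(z_j)$ have positive measure.
\end{description}}

{\bf Proof of Claim C:} For a given $R$, draw the $z_j$ independently from $\mu$ conditioned on $X_j$. The symmetry holds almost surely by Claim A(c), and (b) holds almost surely by the martingale convergence theorem. Let $\theta=\eta/(3(m+1))$. If $R$ is large, then $c$ agrees outside a set of measure $\theta$ with a function $c'$ that is constant on products of cells of level $R$. If $(y,y')\in X_i\times X_j$ and $c(y,y')\ne c(z_i,z_j)$, then $c\ne c'$ at $(y,y')$ or at $(z_i,z_j)$. So the first measure in (a) has expectation at most $2\theta$. The same argument applies to each of the $m$ functions $c(\omega_t,\cdot)$. The sum of all $m+1$ measures has expectation less than $\eta$, and hence (a) holds with positive probability.\smallqed{}

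The template $T$ has $p+m$ nodes, named $X_1,\dots,X_p,U_1,\dots,U_m$. The node $U_t$ is single if $\omega_t\in D$, and all other nodes are ordinary. It remains to define the values $\tau(X_j,X_j)$ and $\tau(U_t,U_{t'})$. Given the former, call an array $(y_{j,\ell})_{j\in[p],\ell\in[b]}$ of points of $\Omega$ {\em good} if, for all choices of indices,
\begin{description}
\item[(G1):] $c(y_{i,\ell},y_{j,\ell'})=\tau(X_i,X_j)$ when $i\ne j$, and $c(\omega_t,y_{j,\ell})=\tau(U_t,X_j)$;
\item[(G2):] $h_{\tau(X_j,X_j)}(y_{j,\ell},y_{j,\ell'})>0$ when $\ell\ne\ell'$.
\end{description}

{\bf Claim D:} {\em The values $\tau(X_j,X_j)\in\{0,1\}$ can be chosen so that, for every $b$, the good arrays with $b$ columns have positive measure.}

\2

{\bf Proof of Claim D:} Fix $b$. Draw $4^b$ independent points from each $Y_r(z_j)$. By Claim C(b), they satisfy (G1) with probability tending to $1$ as $r\rightarrow\infty$. So the arrays with $4^b$ columns which satisfy (G1) have positive measure. In almost every such array $h$ is symmetric on each row. Colour a pair of entries in a row with $1$ if $h>0$ on it, and with $0$ otherwise. By Ramsey's theorem, each row has $b$ entries all of whose pairs have the same colour. There are finitely many choices for the positions of these entries and for the $p$ colours, so one choice occurs on a set of positive measure. With these colours as the values $\tau(X_j,X_j)$, the good arrays with $b$ columns have positive measure. One of the $2^p$ colour vectors works for infinitely many $b$, and therefore for all $b$.\smallqed{}

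For each $t$, choose a sequence $x_{t,1},x_{t,2},\dots$ in $D$ converging to $\omega_t$. If $\omega_t\in D$, it is the constant sequence. Otherwise we take its terms to be distinct, which is possible as $D$ is dense. Since the $\omega_t$ are distinct, we may assume that different sequences have no common term. Colour each pair $\alpha<\alpha'$ of positive integers with the matrix $(\Gamma(x_{t,\alpha},x_{t',\alpha'}))_{t,t'\in[m]}$. By the infinite Ramsey theorem, after passing to a subsequence of the indices, all pairs have the same colour. Define
\begin{equation}\label{eq:UU}
\tau(U_t,U_{t'})=\Gamma(x_{t,\alpha},x_{t',\alpha'})\qquad\mbox{for } t\le t' \mbox{ and } \alpha<\alpha',
\end{equation}
and extend $\tau$ symmetrically.

\2

{\bf Claim E:} {\em The template $T$ is safe for $\HH$.}

\2

{\bf Proof of Claim E:} Let $F=F^\varphi$ for a $T$-labelling $\varphi$. Let $1,\dots,b$ be the vertices of $F$ with labels among the $X_j$. Let $w_1,\dots,w_d$ be the other vertices, with labels $U_{t(1)},\dots,U_{t(d)}$, where $t(1)\le\dots\le t(d)$. For $\xi_1,\dots,\xi_d\in\Omega$, put
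\[
J(\xi_1,\dots,\xi_d)=\int_{\Omega^b}\ \prod_{g=1}^d\prod_{\ell=1}^b h_{F(w_g,\ell)}(\xi_g,y_\ell)\ \prod_{\ell<\ell'}h_{F(\ell,\ell')}(y_\ell,y_{\ell'})\,dy .
\]
First let $\xi_g=\omega_{t(g)}$ for all $g$. Take $y_\ell$ to be the entry of a good array in column $\ell$ and in the row given by $\varphi(\ell)$. Then every factor is positive. For two vertices with the same label $X_j$, this is (G2). For any other factor, (G1) says that $c$ equals the relevant value of $\tau$. If this value is $*$, both $h_0$ and $h_1$ are positive; otherwise $F$ agrees with it and the factor is $1$. Thus $J>0$ by Claim D.

By Claim A(d), $J$ is continuous in each variable separately. For $g=1,\dots,d$ in turn, replace $\xi_g$ by $x_{t(g),\alpha_g}$, where $\alpha_g$ is larger than the indices used before and large enough to keep $J$ positive. The new points $\xi_g$ lie in $D$. They are distinct, as each single node is used at most once. By (\ref{eq:UU}), they induce in $\Gamma$ a copy of $F[\{w_1,\dots,w_d\}]$.

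Let $C_\ell$ be the clopen set of points, other than $\xi_1,\dots,\xi_d$, which belong to $N_{\xi_g}$ for exactly those $g$ with $F(w_g,\ell)=1$. By Claim A(a), the inequality $J>0$ is the hypothesis of Claim B for these sets and the subgraph of $F$ induced by $[b]$. Hence $F$ is isomorphic to an induced subgraph of $\Gamma$, and $F\in\HH$.\smallqed{}

{\bf Claim F:} {\em Every late $G$ has a $T$-labelling $\varphi$ with $\Delta(G\triangle G^\varphi)\le\eps n$.}

\2

{\bf Proof of Claim F:} Call a pair $uv$ of vertices {\em correct} if $u\in X_i^G$ and $v\in X_j^G$ for some $i\ne j$, and $\tau(X_i,X_j)\in\{*,G(u,v)\}$. We count the other ordered pairs. Those meeting a cell of level $R$ and measure zero number $o(n^2)$. Those inside a cell of level $R$ number at most $(1/R+o(1))n^2$. By Claims A(c) and C(a), the number of remaining incorrect pairs, divided by $n^2$, has a limit less than $\eta$. So a late $G$ has at most $2\eta n^2$ incorrect ordered pairs.

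Let $W$ be the set of vertices lying in more than $\eps n/2$ incorrect pairs. Then $|W|\le4\eta n/\eps=\eps n/4$, and $W$ contains every vertex outside $X_1^G\cup\dots\cup X_p^G$. Give $v\in X_j^G\setminus W$ the label $X_j$. The sets $U_t^G$ cover $V(G)$, and we give each $v\in W$ a label $U_t$ such that $v\in U_t^G$. If $U_t$ is single, then $|U_t^G|=1$, so this is a $T$-labelling $\varphi$. A vertex outside $W$ has degree at most $\eps n/2+|W|\le\eps n$ in $G\triangle G^\varphi$.

For $\sigma\in\{0,1\}$, let $B_{t,\sigma}$ be the union of the cells $X_j$ with $\tau(U_t,X_j)=\sigma$. By (\ref{eq:cover}) and Claim C(a), every $\omega\in U_t$ satisfies
\[
\int_{B_{t,0}}h_1(\omega,z)\,dz+\int_{B_{t,1}}h_0(\omega,z)\,dz<2\eta .
\]
Apply Claim A(b) at a fixed level $r\ge6/\eta$ which exceeds $R$ and the levels of all the $U_t$. It shows that, for late $G$, all $t$ and all $v\in U_t^G$,
\[
|B_{t,0}^G\cap N(v)|+|B_{t,1}^G\setminus N(v)|\le4\eta n .
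\]
So a vertex of $W$ has degree at most $4\eta n+|W|\le\eps n$ in $G\triangle G^\varphi$.\smallqed{}

By Claims E and F, a late $G_K$ with $K\ge p+m$ is not a counterexample. This contradiction proves the theorem.
\end{proof}

\section{Hardness of polynomially smaller slack}\label{sec:hard}

In this section the bounds $e^*$ and $k$ are switched off. We call $\HH$ {\em hard} if, for every fixed $\delta>0$, it is {\sf NP}-hard to distinguish instances of {\sc Locally Bounded $\HH$-Editing} which have a solution from instances which have no $n^{1-\delta}$-solution. Complementing $G$ and exchanging $a^*$ with $d^*$ shows that $\HH$ is hard if and only if the class of complements of its members is hard.

In the proofs we may assume that $\delta\le1/2$. We write $s=n^{1-\delta}$, we always take $a^*=0$, and we assume that the instance from which we reduce is large. Like the reduction in \cite{ASS}, our first reduction combines a blow-up with a pseudorandom graph. Here the pseudorandom graph is sparse, and its role is to supply the non-edges of a forbidden induced subgraph.

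\begin{lemma}\label{lem:bip}
Every hereditary class $\HH$ which contains all bipartite graphs, but not all graphs, is hard.
\end{lemma}
\begin{proof}
Let $r\ge2$ be the largest integer such that $\HH$ contains all $r$-colourable graphs. Fix an $(r+1)$-colourable graph $F\notin\HH$, and let $f=|V(F)|$.

We reduce from deciding whether a graph $J$ with $q-2$ vertices, where $q$ is even, has an independent set of size $q/2$. Adding isolated or universal vertices to an instance of {\sc Independent Set} shows that this is {\sf NP}-hard. Let $Q=V(J)\cup\{z_1,z_2\}$, with two new elements. A {\em test} is a pair $(S,b)$ of one of the following forms:
\[
(\{g\},0)\ \mbox{ for } g\in Q,\qquad(\{z_1,z_2\},0),\qquad(\{z_1,z_2,g,g'\},1)\ \mbox{ for } gg'\in E(J).
\]
There are at most $q^2$ tests.

Choose a prime $p$ with $q^{10}\le p\le2q^{10}$. Let $t\ge1/\delta$ be an integer constant, specified in Claim A below, and put
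\[
V=\mathbb{F}_p^t,\qquad n=p^t,\qquad N=\lfloor n/(r^2q)\rfloor,\qquad M=\lfloor N/q^{10}\rfloor,\qquad\zeta=q^{-8}.
\]
Choose the following disjoint subsets of $V$: a block $B_g$ of size $N$ for each $g\in Q$, a set $W_{S,b}$ of size $M$ for each test, and sets $A_1,\dots,A_{r-2}$ of size $(r+1)qN$. Write $B_S=\bigcup_{g\in S}B_g$, let $U=B_Q$, and let $W$ be the union of the sets $W_{S,b}$. Note that $|W|\le\zeta N$.

Let $G_0$ be the graph on $V$ in which $U$ is a clique, each $W_{S,b}$ is completely joined to $B_S$, each $A_i$ is completely joined to $U\cup W$ and to every other $A_j$, and there are no further edges. Call a pair $(u,v)$ a {\em hole} if $\langle u,v\rangle=1$ in $\mathbb{F}_p$. Each $u$ forms a hole with at most $n/p$ vertices. Obtain $G$ from $G_0$ by deleting all edges that are holes. Let $d^*=qN/2+|W|$ on $U$, let $d^*=bN$ on $W_{S,b}$, and let $d^*=0$ elsewhere.

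Suppose that $J$ has an independent set $Q_1$ of size $q/2$, and let $Q_2=Q\setminus Q_1$. Split $U$ into the sides $B_{Q_1}$ and $B_{Q_2}$. Every test $(S,b)$ has $|S\cap Q_i|\le b$ for some $i$, and we put $W_{S,b}$ on side $i$. Deleting all edges inside the two sides respects the bounds and leaves an $r$-colourable graph. So there is a solution.

Conversely, let $G'$ be an $s$-solution, and let $G''$ consist of the edges common to $G$ and $G'$. As $s+n/p\le2n/p\le\zeta N$,
\begin{equation}\label{eq:loss}
\mbox{at most } d^*(v)+\zeta N \mbox{ edges of } G_0 \mbox{ at any vertex } v \mbox{ are missing from } G''.
\end{equation}

{\bf Claim A:} {\em If $t$ is large enough in terms of $F$ and $\delta$, then $G''[U\cup W]$ has at most $q^{-30}N^3$ triangles.}

\2

{\bf Proof of Claim A:} Let $\rho$ be the probability that $r+1$ independent uniform vertices are pairwise adjacent in $G''$. Apply Jensen's inequality once in each of the $r+1$ coordinates. It follows that a random map from the complete $(r+1)$-partite graph with parts of size $f$ is a homomorphism to $G''$ with probability at least $\rho^{f^{r+1}}$. The same bound holds for its subgraph $F$.

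Let $\chi$ be a non-trivial additive character of $\mathbb{F}_p$. The indicator of holes, minus $1/p$, equals $\frac1p\sum_{c\ne0}\chi(c\langle u,v\rangle-c)$. For each $c\ne0$, the matrix $(\chi(c\langle u,v\rangle))_{u,v}$ has orthogonal rows and operator norm $\sqrt n$. Consequently, for any $\phi_1,\phi_2:\ V\rightarrow[0,1]$, the average of $\phi_1(u)\phi_2(v)$ times the indicator changes by at most $n^{-1/2}$ when the indicator is replaced by $1/p$. We apply this to the non-edges of $F$ one at a time, fixing the images of the other vertices. Thus a random map $V(F)\rightarrow V$ sends all edges to edges of $G''$ and all non-edges to holes with probability at least
\[
p^{-f^2}\rho^{f^{r+1}}-f^2n^{-1/2}.
\]
No hole is an edge of $G$, and $G'$ is $F$-free. So every such map identifies two vertices or sends some pair to an added edge. This has probability at most $\binom f2(s+1)/n\le f^2n^{-\delta}$. Hence $\rho^{f^{r+1}}\le2f^2p^{f^2-\delta t}$.

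By (\ref{eq:loss}), each vertex misses at most $qN$ of its edges in $G_0$. Choosing vertices from $A_1,\dots,A_{r-2}$ in turn, we extend each triangle of $G''[U\cup W]$ to at least $N^{r-2}$ cliques of size $r+1$. The number of triangles is therefore at most $\rho n^{r+1}/N^{r-2}\le\rho(2r^2q)^{r+1}N^3$. As $p\ge q$, a sufficiently large constant $t$ gives the claim.\smallqed{}

{\bf Claim B:} {\em There is a partition $U=X\cup Y$ such that $\big||X|-qN/2\big|\le3\zeta N$ and every test $(S,b)$ satisfies $\min\{|B_S\cap X|,|B_S\cap Y|\}\le(b+2q^{-3})N$.}

\2

{\bf Proof of Claim B:} We work in $G''[U\cup W]$. By (\ref{eq:loss}), every vertex of $U$ has at least $qN/2-3\zeta N$ neighbours in $U$. By Claim A, some $u\in U$ lies in at most $q^{-30}N^2$ triangles. Let $X$ consist of $\lceil qN/2-3\zeta N\rceil$ neighbours of $u$ in $U$, and let $Y=U\setminus X$. Then $X$ spans at most $q^{-30}N^2$ edges and $|Y|\le qN/2+3\zeta N$. Summing degrees over $X$, we see that the number of non-adjacent pairs in $X\times Y$ is at most $6\zeta N|X|+2q^{-30}N^2\le4q^{-7}N^2$.

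Fix a test $(S,b)$. Some $w\in W_{S,b}$ lies in at most $3q^{-30}N^3/M\le6q^{-20}N^2$ triangles. The product of its numbers of neighbours in $X$ and in $Y$ is then at most $4q^{-7}N^2+6q^{-20}N^2\le q^{-6}N^2$. So one of these numbers is at most $q^{-3}N$. By (\ref{eq:loss}), $w$ is adjacent to all but $(b+\zeta)N$ vertices of $B_S$, and the claim follows.\smallqed{}

By the tests $(\{g\},0)$, each block has all but $2q^{-3}N$ of its vertices in one of $X$ and $Y$. This splits $Q$ into two sides, and the estimate for $|X|$ forces both to have size $q/2$. By the test $(\{z_1,z_2\},0)$, the elements $z_1$ and $z_2$ are on the same side. If the other side contained an edge $gg'$ of $J$, then the minimum in Claim B for the test of $gg'$ would be at least $(2-4q^{-3})N$, which is too large. So $J$ has an independent set of size $q/2$.
\end{proof}

Recall that {\em cographs} are the $P_4$-free graphs, and that {\em threshold graphs} are built by repeatedly adding an isolated or a universal vertex.

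\begin{lemma}\label{lem:small}
The classes of cluster graphs and of cographs are hard. So is every hereditary class which contains all threshold graphs and does not contain $C_4$.
\end{lemma}
\begin{proof}
Each of the three reductions starts from a graph $J$ and replaces every vertex $g$ by a block $B_g$ of size $N=q^{\lceil7/\delta\rceil}$, where $q$ is specified below. Two blocks are completely joined if the corresponding vertices are adjacent, and have no edges between them otherwise. We let $d^*=n$ on all blocks. We will have $N\le n\le4qN$, so that $s\le4N/q^6$ and $N\ge9q^4(s+1)$. In each case $G'$ denotes an $s$-solution. As $a^*=0$, every vertex is incident to at most $s$ added edges.

\2

{\bf Cluster graphs.} Let $(J,c)$ be an instance of {\sc Clique} with $q=|V(J)|$. Make each block a clique, and add a universal vertex $w$ with $d^*(w)=(q-c)N$. If $J$ has a clique of size $c$, keep only the edges among its blocks and $w$; this is a solution. Conversely, the component of $w$ in $G'$ contains at least $cN-s$ block vertices. As $(c-1)N+qs<cN-s$, at least $c$ blocks have more than $s$ vertices in this component. These blocks correspond to a clique of $J$, since otherwise some vertex would gain more than $s$ edges.

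\2

{\bf Classes containing the threshold graphs but not $C_4$.} Use the same $(J,c)$ and the same blocks. Instead of $w$, add an independent set $W$ of size $N$, completely joined to all blocks, with $d^*=(q-c)N$ on $W$. If $J$ has a clique of size $c$, keep only the edges among its blocks and $W$. This gives a threshold graph, and hence a solution.

Suppose that $J$ has no such clique and that $G'$ exists. Each $w\in W$ has at least $cN-s$ neighbours in $G'$ among the blocks, and so has at least $N/(2q)$ neighbours in each of $c$ blocks. Two of these blocks, $B_g$ and $B_{g'}$, are not joined in $G$. At least $N/q^2$ vertices of $W$ give the same pair $g,g'$. Since $G'[W]$ has maximum degree at most $s$, some $9q^2$ of them are pairwise non-adjacent in $G'$. The neighbourhood of each of these contains at least $N^2/(4q^2)-sN\ge N^2/(8q^2)$ pairs of $B_g\times B_{g'}$ that are non-adjacent in $G'$. Two of the vertices share such a pair, which gives an induced $C_4$ in $G'$, a contradiction.

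\2

{\bf Cographs.} It is {\sf NP}-hard to decide whether a bipartite graph $J$, with a left and a right side of size $q$, contains $K_{c,c}$ for a given $c\in[q]$ \cite{Johnson}. Make each block independent. Add independent sets $L$ and $R$ of size $qN$, and join $L$ completely to $R$ and the right blocks, and $R$ completely to the left blocks. Let $d^*=(q-c)N$ on $L\cup R$. If $J$ contains $K_{c,c}$, keep only the edges among its blocks, $L$ and $R$. The result is a complete bipartite graph together with isolated vertices, and hence a solution.

Conversely, as $(q-c)N+s<qN$, the graph $G'$ has an edge $xy$ with $x\in L$ and $y\in R$. Let $R'$ be the set of vertices in the right blocks which are adjacent in $G'$ to $x$ but not to $y$. Let $L'$ be the set of vertices in the left blocks which are adjacent to $y$ but not to $x$. Both sets have at least $cN-2s$ vertices. They are completely joined in $G'$, as $G'$ is $P_4$-free. Each of them has more than $s$ vertices in at least $c$ blocks, and these blocks give a copy of $K_{c,c}$ in $J$.
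\end{proof}

Lemmas~\ref{lem:bip} and~\ref{lem:small}, together with complementation, give the following.

\begin{theorem}\label{thm:hard}
A hereditary class is hard if it, or the class of complements of its members, satisfies one of the following conditions: it contains all bipartite graphs but not all graphs; it contains all threshold graphs but not $C_4$; it is the class of cluster graphs or the class of cographs.
\end{theorem}

\begin{corollary}\label{cor:Hfree}
The class of $H$-free graphs is hard for every graph $H$ with at least three vertices.
\end{corollary}
\begin{proof}
If $H$ or its complement is not bipartite, the first condition of Theorem~\ref{thm:hard} applies. Otherwise $H$ has no triangle and is covered by two cliques, so it has three or four vertices. Up to complementation, $H$ is then $P_3$, $P_4$ or $C_4$. The $P_3$-free graphs are the cluster graphs, and threshold graphs are $C_4$-free, so the other two conditions cover these cases.
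\end{proof}

If $H$ has at most two vertices, then there is at most one $H$-free graph on $V$, and the problem is trivial.

\section{Discussion}\label{sec:disc}

With exact local bounds, editing to cluster graphs is tractable in only a few cases. With slack $\eps n$, editing to every fixed hereditary class is tractable, whatever the bounds are. For the classes in Theorem~\ref{thm:hard}, the slack cannot be reduced by a polynomial factor unless {\sf P}$\,=\,${\sf NP}. Split graphs are among these classes, although the least total number of editions to a split graph can be computed exactly in polynomial time \cite{HS}. The running time of our randomized algorithm is in general optimal up to the logarithmic factor, since $\Omega(n)$ queries are needed to tell an edgeless graph from a spanning star.

For particular classes the templates can be written down. For cluster graphs one template suffices: it has $\lceil1/\eps\rceil$ ordinary nodes with $\tau(i,i)=1$, which receive the cliques of size greater than $\eps n$, one more ordinary node for the remaining vertices, and all other values of $\tau$ equal to $0$. In general our proof gives no estimate for $K(\HH,\eps)$, and we do not know how fast it must grow when $\HH$ has finitely many minimal forbidden induced subgraphs. We also leave open which hereditary classes outside Theorem~\ref{thm:hard} allow slack $n^{1-\delta}$ in polynomial time.

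\end{document}
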